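# A SHORT CONVERGENCE PROOF FOR THE STOCHASTIC ALTERNATING DIRECTION METHOD OF MULTIPLIERS ON COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the stochastic alternating direction method of multipliers (SADMM) of Wang, Hong, Chang, Razaviyayn and Luo. We give a short, self-contained proof of their $O(1/\sqrt n)$ bound on the primal-dual gap for convex problems on compact sets, with their step sizes and averages, and with explicit constants. The bound holds in expectation, for test multipliers in any fixed ball, when the stochastic subgradients have bounded second moments. The original statement leaves these three qualifications implicit, and we show that none can simply be dropped. The proof adds one elementary inequality per update. It needs no matrix-weighted norm, no four-point identity and no cancellation of quadratic remainders within an iteration.

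***Index Terms*—** Stochastic programming, alternating direction method of multipliers, primal-dual gap, convergence rate

## 1. INTRODUCTION

Minimizing an expected cost under linear coupling constraints is difficult when the expectation can only be sampled. For a problem of this kind in day-ahead power procurement, Wang et al. [1] proposed SADMM, which replaces one ADMM subproblem by a projected stochastic subgradient step. Their main theorem gives an $O(1/\sqrt n)$ rate for the averaged iterates. Its proof is omitted in [1].

Several works prove closely related results. In [2], the same rate was obtained for a method that linearizes the objective but not the penalty. That proof creates two quadratic error terms, through a four-point identity and Young's inequality, and cancels them against remainders from the primal and dual steps. The method of [3] also linearizes the penalty and is essentially SADMM for the constraint $Ax=y$. Further inexact and stochastic variants were studied in [4, 5]. The shortest analysis we know for deterministic ADMM is that of Lu and Yang [6], who view it as a proximal point method in a matrix seminorm. However, their matrix is fixed, and their bound for inexact updates does not vanish under persistent noise. Section 4 describes what it takes to adapt their argument to SADMM.

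In this paper, we prove the theorem of [1] in expectation, for bounded test multipliers, under the usual second-moment assumption. The obstacle to treating the $x$-update as plain stochastic subgradient descent is that its direction contains the multiplier, which has no a priori bound. Two observations remove the obstacle: *1)* the penalty gradient is bounded on compact sets, so it can be counted as part of the stochastic subgradient, and *2)* after this regrouping, the terms containing the multiplier telescope exactly.

The individual tools are not new. Telescoping a bilinear term is familiar from primal-dual and reflected gradient methods [7, 8], and a link between the augmented Lagrangian and optimistic multiplier updates is developed in [9]. We treat the $y$- and $\lambda$-updates in the standard way [2], and sum over varying step sizes as in [10]. Our contribution is the regrouping and the shorter proof that results.

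## 2. ALGORITHM AND PROBLEM FORMULATION

This section fixes the setting and the optimality measure.

### 2.1. Problem and Algorithm

Consider

$$\min_{x\in\mathcal X,\;y\in\mathcal Y}\ F(x)+g(y)\quad\text{s.t. } Ax+By=b, \tag{1}$$

where $\mathcal X$ and $\mathcal Y$ are nonempty compact convex subsets of Euclidean spaces, $F(x)=\mathbb E_\xi[f(x,\xi)]$ is convex and continuous on $\mathcal X$, and $g:\mathcal Y\to\mathbb R$ is convex and lower semicontinuous. The Lagrangian is

$$\mathcal L(x,y,\lambda)=F(x)+g(y)-\langle\lambda,Ax+By-b\rangle .$$

We use the standard assumptions of stochastic approximation [11]:

- **(A1)** The samples $\xi^0,\xi^1,\dots$ are i.i.d. copies of $\xi$.
- **(A2)** An oracle returns $\hat f(x,\xi)$ with $\mathbb E_\xi[\hat f(x,\xi)]\in\partial F(x)$ for all $x\in\mathcal X$.
- **(A3)** $\mathbb E_\xi\|\hat f(x,\xi)\|^2\le G^2$ for all $x\in\mathcal X$.

Only (A1) and (A2) are listed in [1]. Assumption (A3) holds for the piecewise linear imbalance cost considered there. As usual, the oracle and the minimizer in (3) below are taken to be measurable.

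> **Algorithm 1: SADMM [1].** Choose $\rho>0$, $x^0\in\mathcal X$, $y^0\in\mathcal Y$ and any $\lambda^0$. Write $r^k=Ax^k+By^k-b$. For $k=0,1,\dots$, set
>
> $$x^{k+1}=\mathcal P_{\mathcal X}\big\{x^k-\gamma^k\big[\hat f(x^k,\xi^k)+\rho A^Tr^k-A^T\lambda^k\big]\big\}, \tag{2}$$
>
> $$y^{k+1}\in\operatorname*{argmin}_{y\in\mathcal Y}\ \mathcal L(x^{k+1},y,\lambda^k)+\tfrac\rho2\|Ax^{k+1}+By-b\|^2, \tag{3}$$
>
> $$\lambda^{k+1}=\lambda^k-\rho r^{k+1}. \tag{4}$$

Here $\mathcal P_{\mathcal X}$ is the Euclidean projection and $\gamma^k>0$ is the step size.

### 2.2. Primal-Dual Gap

Let $(\hat x^n,\hat y^n,\hat\lambda^n)=\frac1{n+1}\sum_{k=0}^n(x^k,y^k,\lambda^k)$. For an arbitrary radius $\Lambda\ge0$, define

$$\mathrm{Gap}_n=\sup_{x\in\mathcal X,\;y\in\mathcal Y,\;\|\lambda\|\le\Lambda}\big[\mathcal L(\hat x^n,\hat y^n,\lambda)-\mathcal L(x,y,\hat\lambda^n)\big].$$

The test pair $(x,y)$ need not satisfy the linear constraint, and $\Lambda$ does not restrict the iterates. The initial gap $\mathrm{Gap}_0$ is deterministic, and it is finite by compactness. We also write

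$$D=\operatorname{diam}\mathcal X,\qquad a=\|A\|D,\qquad R=\max_{\mathcal X\times\mathcal Y}\|Ax+By-b\|.$$

## 3. PROPOSED CONVERGENCE PROOF

We now state and prove Theorem 1 of [1]. The supremum over test points is inside the expectation, so the bound holds in particular for each fixed test point.

**Theorem 1** *In the setting of Section 2, assume (A1)–(A3) and let $\gamma^k=\min\big\{\frac1{2\rho\|A\|^2},\frac1{\sqrt{k+1}}\big\}$, with $1/0=\infty$. Then for every initial point, every $\Lambda\ge0$ and every $n\ge0$,*

$$\mathbb E[\mathrm{Gap}_n]\le\frac{M_0+M_1\sqrt{n+1}}{n+1},$$

*where*

$$M_0=\mathrm{Gap}_0+\frac{(\|\lambda^0\|+\Lambda+\rho a)^2}{2\rho}+\rho a^2,\qquad M_1=\frac{D^2}2+(G+\rho\|A\|R)^2+DG .$$

*Proof.* The case $n=0$ is immediate, so let $1\le k\le n$. Fix a test point $(x,y,\lambda)$. Put $e^k=x^k-x$, let $s^k=\mathbb E_\xi[\hat f(x^k,\xi)]\in\partial F(x^k)$, and set

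$$q^k=\hat f(x^k,\xi^k)+\rho A^Tr^k,\qquad \delta^k=s^k-\hat f(x^k,\xi^k).$$

Since $\rho r^k=\lambda^{k-1}-\lambda^k$, absorbing the penalty gradient into $q^k$ shifts the index of the multiplier:

$$s^k-A^T\lambda^k=\delta^k+q^k-A^T\lambda^{k-1}. \tag{5}$$

We will also use $\|u-v\|^2\ge0$ in the form

$$2\langle u-v,v\rangle\le\|u\|^2-\|v\|^2. \tag{6}$$

*The $y$-update.* In the subproblem defining $y^k$, the terms other than $g$ have gradient $-B^T(\lambda^{k-1}-\rho r^k)=-B^T\lambda^k$ at $y^k$. The first-order optimality condition is therefore $\mathcal L(x,y^k,\lambda^k)\le\mathcal L(x,y,\lambda^k)$. Using it, then the subgradient inequality and (5), we get

$$\begin{aligned}
\Delta_k&:=\mathcal L(x^k,y^k,\lambda)-\mathcal L(x,y,\lambda^k)\\
&\le F(x^k)-F(x)-\langle\lambda^k,Ae^k\rangle+\langle\lambda^k-\lambda,r^k\rangle\\
&\le\langle\delta^k,e^k\rangle+\langle q^k,e^k\rangle-\langle\lambda^{k-1},Ae^k\rangle+\langle\lambda^k-\lambda,r^k\rangle .
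\end{aligned}\tag{7}$$

*The $x$-update.* Take $u=e^k-\gamma^kq^k$ and $v=e^{k+1}$. The optimality condition of the projection (2) is $\langle u-v+\gamma^kA^T\lambda^k,v\rangle\ge0$. Applying (6) and expanding $\|u\|^2$ gives

$$\langle q^k,e^k\rangle\le\langle\lambda^k,Ae^{k+1}\rangle+\frac{\|e^k\|^2-\|e^{k+1}\|^2}{2\gamma^k}+\frac{\gamma^k}2\|q^k\|^2. \tag{8}$$

*The $\lambda$-update.* With $u=\lambda^{k-1}-\lambda$ and $v=\lambda^k-\lambda$, inequality (6) reads

$$\langle\lambda^k-\lambda,r^k\rangle\le\frac{\|\lambda^{k-1}-\lambda\|^2-\|\lambda^k-\lambda\|^2}{2\rho}. \tag{9}$$

*Summation.* Let $V_k=\frac1{2\rho}\|\lambda^{k-1}-\lambda\|^2-\langle\lambda^{k-1},Ae^k\rangle$. Substituting (8) and (9) into (7) yields

$$\Delta_k\le(V_k-V_{k+1})+\frac{\|e^k\|^2-\|e^{k+1}\|^2}{2\gamma^k}+\frac{\gamma^k}2\|q^k\|^2+\langle\delta^k,e^k\rangle. \tag{10}$$

This is the usual stochastic subgradient estimate plus a telescoping term. We sum over $k=1,\dots,n$ and bound each of the four sums independently of the test point.

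1. We have $V_1\le\frac1{2\rho}(\|\lambda^0\|+\Lambda)^2+a\|\lambda^0\|$. With $t=\|\lambda^n-\lambda\|$, we also have $-V_{n+1}\le a(\Lambda+t)-\frac{t^2}{2\rho}\le a\Lambda+\frac{\rho a^2}2$. So the first sum is at most $\frac1{2\rho}(\|\lambda^0\|+\Lambda+\rho a)^2$.

2. Since $\|e^k\|\le D$ and $1/\gamma^k$ is nondecreasing, summation by parts bounds the second sum by $\frac{D^2}{2\gamma^n}\le\rho a^2+\frac{D^2}2\sqrt{n+1}$.

3. By (A3) and $\|r^k\|\le R$, we have $\mathbb E\|q^k\|^2\le(G+\rho\|A\|R)^2$. As $\sum_k\gamma^k\le2\sqrt{n+1}$, the third sum has mean at most $(G+\rho\|A\|R)^2\sqrt{n+1}$.

4. The fourth sum is at most $\sum_k\langle\delta^k,x^k-x^1\rangle+D\|\sum_k\delta^k\|$. Given $\xi^0,\dots,\xi^{k-1}$, the points $x^1$ and $x^k$ are fixed, while $\delta^k$ has mean zero and second moment at most $G^2$. Hence the first part has mean zero, and $\mathbb E\|\sum_k\delta^k\|^2\le nG^2$. The bound therefore has mean at most $DG\sqrt n$.

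Finally, $\mathcal L$ is convex in $(x,y)$ and affine in $\lambda$, so

$$(n+1)\,\mathrm{Gap}_n\le\mathrm{Gap}_0+\sup_{(x,y,\lambda)}\sum_{k=1}^n\Delta_k .$$

Inserting the four bounds and taking expectations proves the theorem. ∎

### 3.1. Consequences of the Proof

The following remarks are not needed for Theorem 1.

*Objective and feasibility.* Suppose that $\mathcal L$ has a saddle point $(x^\star,y^\star,\lambda^\star)$, and take $\Lambda=\|\lambda^\star\|+1$. Let $\hat r=A\hat x^n+B\hat y^n-b$ and $\varepsilon=F(\hat x^n)+g(\hat y^n)-F(x^\star)-g(y^\star)$. Testing at $(x^\star,y^\star)$ gives $\varepsilon+\Lambda\|\hat r\|\le\mathrm{Gap}_n$, and the saddle point property gives $\varepsilon\ge-\|\lambda^\star\|\|\hat r\|$. Thus $\mathbb E\|\hat r\|$ and $\mathbb E|\varepsilon|$ are both $O(1/\sqrt n)$.

*The step-size cap.* The proof never uses the inequality $\gamma^k\le1/(2\rho\|A\|^2)$, and it applies verbatim to $\gamma^k=1/\sqrt{k+1}$. When the cap is imposed, it removes $R$ from the constant. Indeed, (9) becomes an equality on subtracting $\frac\rho2\|r^k\|^2$ from its right side, and the cap gives

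$$\tfrac{\gamma^k}2\|q^k\|^2\le\gamma^k\|\hat f(x^k,\xi^k)\|^2+\tfrac\rho2\|r^k\|^2 .$$

So Theorem 1 also holds with $M_1=D^2/2+2G^2+DG$.

## 4. EXAMPLES AND DISCUSSIONS

The statement printed in [1] mentions no expectation, no moment bound and no dependence of the constants on $\lambda$. We first show that it fails if any one of these is left out.

*Dependence on $\lambda$.* The function $\mathcal L(\hat x^n,\hat y^n,\cdot)$ is affine, and it is unbounded above whenever $A\hat x^n+B\hat y^n\ne b$. For an infeasible start this already happens at $n=0$. No bound can therefore be uniform over all $\lambda$.

For the other two points, take $\mathcal X=[0,1]$, $\mathcal Y=\{0\}$, $g=0$, $A=B=b=0$, $f(x,\xi)=\xi x$ and $\hat f(x,\xi)=\xi$, with $\mathbb E\xi=1$. Then $\mathrm{Gap}_n=\hat x^n$, attained at the fixed test point $x=0$.

*The expectation.* Let $\xi$ be uniform on $\{0,2\}$ and let $x^0=1$. With probability $2^{-n}$ the first $n$ samples vanish, and then $\mathrm{Gap}_n=1$. So no deterministic constants make the bound hold almost surely. With an exact oracle, on the other hand, Theorem 1 is a deterministic bound.

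*The moment bound.* Let $\xi=4-\eta$, where $\Pr(\eta>t)=t^{-3/2}$ for $t\ge1$. Then $\mathbb E\xi=1$ and $\xi\le3$. Assumptions (A1) and (A2) hold, but (A3) does not. For large $k$, consider the last $m=\lfloor\sqrt k/12\rfloor$ steps leading to $x^k$. Their step sizes lie in $[1/\sqrt k,2/\sqrt k]$. If one of them draws $\xi\le-\sqrt k$, the iterate jumps to $1$ and then falls by at most $6m/\sqrt k\le1/2$. Hence

$$\Pr(x^k\ge\tfrac12)\ge1-\big(1-(4+\sqrt k)^{-3/2}\big)^m\sim\tfrac1{12}k^{-1/4}.$$

It follows that $\mathbb E[\mathrm{Gap}_n]\ge cn^{-1/4}$ for some $c>0$ and all large $n$.

We next compare the proof with the proximal point argument of [6]. To adapt that argument to SADMM, one takes the staggered variable $(x^k,\lambda^{k-1})$ and rewrites the updates as an inclusion with the varying matrix

$$P_k=\begin{pmatrix}I/\gamma^k&-A^T\\-A&I/\rho\end{pmatrix}.$$

One then derives $P_k\succeq\operatorname{diag}(I/(2\gamma^k),0)$ from the step-size cap. This margin is spent in Young's inequality, to move the subgradient term from $x^{k+1}$ to $x^k$. Lastly, the staggered indices must be realigned with the averages. Our proof has none of these steps. It uses instead the identity (5), the bound $\|r^k\|\le R$, and one scalar maximization after summing. The step-size sums and the noise estimate are common to both routes. Table 1 lists the differences.

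**Table 1.** Ingredients of the one-step estimate

| | [2] (penalty not linearized) | [6] adapted to SADMM | This proof |
|---|---|---|---|
| Coupling handled by | four-point identity | block matrix $P_k$ | identity (5) |
| Negative quadratic remainders carried | primal and dual | one, in the $P_k$-norm | none |
| Semidefiniteness check | no | yes | no |
| Indices on the left side | $k$ and $k+1$ | $k$ and $k+1$ | $k$ only |

To conclude, on compact sets and under (A1)–(A3), the expected-gap analysis of SADMM reduces to that of stochastic subgradient descent plus one telescoping term. The argument relies on compactness, and we make no claim for unbounded sets.
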